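# Confidence Bands for Distribution Functions Are Sequential Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence band for the time-averaged conditional distribution function of an arbitrarily dependent stream cannot be narrow on all data. We determine which widths are achievable as a function of the arrival order. Every lossy sequential code for the comparisons between the observations and a probe yields an anytime-valid band. Our main result is the converse. For every valid rank-based band there is a code whose band is as narrow on *every* data set, up to a nearly parametric additive term and a factor logarithmic in the binary search depth of the probe. For guarantees stated in terms of the search path, this factor becomes an absolute constant and the comparison extends to all valid bands. We also show that the search depth bounds the width of every valid rank-based band from below, on every data set.

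## 1 INTRODUCTION

Let $X_1,X_2,\ldots$ be real observations with an arbitrary joint law, and let $F_s(v)=\mathbb P(X_s\le v\mid X_{1:s-1})$ be the conditional cumulative distribution function (CDF) at step $s$. The estimand and its empirical counterpart are

$$
\bar F_t(v)=\frac1t\sum_{s\le t}F_s(v),\qquad \widehat F_t(v)=\frac1t\sum_{s\le t}\mathbf 1\{X_s\le v\}.
$$

Their difference need not vanish uniformly in the *probe* $v$. A band that is always valid must therefore decide from the data how narrow it can be.

Hultberg, Zachariah and Ribeiro (2026), henceforth HZR, base this decision on the depth $N_t(v)$ of the probe in the binary search tree of the observations. Their width is of order $\sqrt{(N_t(v)+\ln\ln t)/t}$. They note that trends can inflate it, ask whether the resulting rate $\sqrt{\ln t/t}$ on i.i.d. data is necessary, and suggest a connection with coding.

These points lead to one question. Among all valid bands, which widths are possible on which data? Our contributions answer it as follows.

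- **Codes give bands.** Each lossy sequential code gives a valid band, whose width is the depth plus an integral of the code length over distortion levels (Theorem 4.2).
- **Depth cannot be avoided.** Every valid rank-based band has width at least $N_t(v)/(2t)$ on every data set (Theorem 4.3).
- **Bands give codes.** Every valid rank-based band is matched by a single code on all data sets simultaneously, up to a factor $\ln(eN_t(v))$ and a nearly parametric term (Theorem 4.4). This is the main result.
- **A sharp Kraft inequality.** For guarantees in terms of the search path and its cell counts, the correspondence holds up to an absolute constant and among all valid bands (Theorem 5.1).

## 2 PROBLEM FORMULATION

A *band* assigns an interval $[L_t(v),U_t(v)]$, measurably, to each data set $x_{1:t}$ and probe $v$. Its width is $w_t(v)=U_t(v)-L_t(v)$. It is *valid at level* $\alpha\in(0,1)$ if, for every law of the stream,

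$$
\boxed{\ \mathbb P\big(\forall t\ge1,\ \forall v\in\mathbb R:\ L_t(v)\le\bar F_t(v)\le U_t(v)\big)\ge1-\alpha.\ }
$$

The *order type* of a tuple records all comparisons between its entries, including ties. A band is *rank-based* if it depends only on the order type of $(x_{1:t},v)$. Equivalently, it is invariant under strictly increasing transformations, as the bands of HZR are.

We use the cells of HZR. Before step $s$, the cell of $v$ is $[l_s(v),r_s(v))$. Here $l_s(v)$ is the largest earlier observation that is at most $v$, and $r_s(v)$ is the smallest one above $v$, with $\mp\infty$ if there is none. If $l_s(v)<X_s<r_s(v)$, the cell is *split*. The probe then makes the move $\mathsf R$ if $X_s\le v$, and the move $\mathsf L$ otherwise.

The string $\sigma_t(v)$ of moves up to time $t$ is the *search path*. Its length is $N_t(v)=N^{\mathsf L}_t(v)+N^{\mathsf R}_t(v)$. At each time the search paths label the cells and form a complete prefix code.

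We write $[c]$ for the set of infinite strings with prefix $c$, and $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Put

$$
\mathrm{LL}(t)=\ln\log_2(4t),\qquad \Lambda_t=\mathrm{LL}(t)+\ln(3/\alpha).
$$

The law of the iterated logarithm already forces widths of order $\sqrt{\mathrm{LL}(t)/t}$ at the median of an i.i.d. stream. We do not try to resolve widths below this level.

## 3 RELATED WORK

**Bands under arbitrary dependence.** Uniform convergence for thresholds fails under dependence (Rakhlin et al., 2015). Mineiro and Howard (2023) gave the first valid bands for $\bar F_t$, using a fixed grid. HZR replaced the grid by data-driven cells. They also allow unequal split weights and predictable centerings, both of which reappear in our codes. Neither paper proves a matching lower bound. For i.i.d. data, see Howard and Ramdas (2022).

**Sequential covers and chaining.** Fractional covers and sequential majorizing measures are due to Alon et al. (2021) and Block et al. (2021). Theorem 4.2 is a pathwise, time-uniform relative of their upper bounds, proved by PAC-Bayesian chaining in the manner of Audibert and Bousquet (2007). Their lower bounds concern the worst case over all streams, where nothing converges for thresholds. Wu and Szpankowski (2026) use unequal splits to construct exact covers for exchangeable data.

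**Converse results.** Ramdas et al. (2020) show that admissible anytime-valid procedures rest on nonnegative martingales. Rakhlin and Sridharan (2017) show that martingale tail bounds are equivalent to regret inequalities. Our converse identifies, for each data set, a code length that the width of a given band must pay for.

**Borrowed techniques.** We use the conditioning argument of Marton (1986). Trading information for variance through weak noisy signals is familiar from stochastic localization (El Alaoui and Montanari, 2022). Section 5 combines a partitioning argument in the style of Talagrand (1987) with the repeated-query adversary of Ben-David et al. (2009).

## 4 RESULTS FOR CDF

### 4.1 Confidence bands from codes

The sequence to be encoded is $\mathbf 1\{X_s\le v\}$, $s\le t$. We approximate each term by a sum of two parts. One part ignores the new observation and the other ignores the probe.

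**Definition 4.1 (Code).** A *sketch* is a sequence $\theta=(a_s,g_s)_{s\ge1}$ in which

- the centering $a_s(v)\in[0,1]$ depends only on the order type of $X_{1:s-1}$ and the cell of $v$ before step $s$;
- $g_s\in[-1,1]$ depends only on the order type of $X_{1:s}$.

These functions have finite domains, so the sketches form a countable product of intervals. A *code* is a Borel probability measure $\mu$ on this space. Its distortion, code length and cost are

$$
\delta_t(\theta,v)=\sum_{s\le t}\big(\mathbf 1\{X_s\le v\}-a_s(v)-g_s\big)^2,
$$

$$
\ell_t(v,\varepsilon)=-\ln\mu\{\theta:\delta_t(\theta,v)\le\varepsilon^2\},\qquad
\Gamma_t(v)=\int_0^{\sqrt t}\sqrt{\ell_t(v,\varepsilon)\wedge N_t(v)}\;d\varepsilon .
$$

For example, an infinite string $\omega$ of moves selects one cell after each step, namely the cell whose search path is a prefix of $\omega$. Let $Y_s(\omega)$ be the constant value of $u\mapsto\mathbf 1\{X_s\le u\}$ on the cell selected after step $s$. The *path sketch* of $\omega$ has $a_s=0$ and $g_s=Y_s(\omega)$. Its distortion at $v$ is zero when $\omega\in[\sigma_t(v)]$.

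Any measure on infinite strings thus defines a *path code*. The uniform measure $\mu_0$ is the *fair code*. It corresponds to the equal split weights of HZR and satisfies $\ell_t(v,0)\le N_t(v)\ln2$.

**Theorem 4.2 (Codes give bands).** There is an absolute constant $C_0$ such that, for every code and every $\alpha\in(0,1)$, the rank-based band $\widehat F_t(v)\pm\rho_t(v)$ with

$$
\rho_t(v)=C_0\,\frac{N_t(v)+\Gamma_t(v)+\sqrt{t\Lambda_t}}{t}
$$

is valid at level $\alpha$.

Since $\Gamma_t(v)\le\sqrt{tN_t(v)}$, every code recovers the rate of HZR.

### 4.2 The price of using ranks

**Theorem 4.3 (Depth cannot be avoided).** Consider a rank-based band that is valid at a level below $1/2$. For every $x_{1:t}$ and every $v\notin\{x_1,\ldots,x_t\}$,

$$
L_t(v)\le\widehat F_t(v)-\frac{N^{\mathsf R}_t(v)}{2t},\qquad
U_t(v)\ge\widehat F_t(v)+\frac{N^{\mathsf L}_t(v)}{2t}.
$$

If the band is not rank-based, the same bounds hold for the infimum of $L_t$ and the supremum of $U_t$ over all tuples with the order type of $(x_{1:t},v)$.

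Hence a rank-based band can shrink uniformly on a stream if and only if the height of the search tree is $o(t)$. On a strictly increasing stream, every such band has width at least $1/2$ above the maximum. The sensitivity to trends is therefore a consequence of invariance itself.

### 4.3 Codes from confidence bands

**Theorem 4.4 (Bands give codes).** Consider any rank-based band that is valid at a level below $1/2$, with width $w_t(v)$. There is a code such that, for all $t$, all $x_{1:t}$ and all $v\notin\{x_1,\ldots,x_t\}$,

$$
N_t(v)+\Gamma_t(v)\ \lesssim\ \ln\big(eN_t(v)\big)\,\big(t\,w_t(v)+\sqrt t\big)+\sqrt{t\,\mathrm{LL}(t)} .
$$

Consequently, at every level $\alpha$, the band of this code satisfies

$$
\rho_t(v)\ \lesssim\ \ln\big(eN_t(v)\big)\Big(w_t(v)+\frac1{\sqrt t}\Big)+\sqrt{\frac{\Lambda_t}t}.
$$

The given band may depend on the entire arrival order in any way. The comparison involves no averaging and no supremum over data sets. On continuous i.i.d. data the logarithmic factor is $O(\ln\ln t)$.

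**Proof idea.** Put a prior on the pairs of data set and probe at which the band is narrow. At each step a decoder draws an independent copy $X'_s$ of $X_s$ and guesses the difference of their comparisons with the probe. It then receives one bit that is slightly biased by its error.

The same bits define a second description of the stream. In it, the pair $\{X_s,X'_s\}$ is announced in advance, and the bit determines whether the less likely member is observed. The data are unchanged, but the estimand moves by an amount proportional to the squared error of the decoder. The band must cover both estimands, so this error is small. The bits then carry little information, and simulating them without the probe gives a short code. A minimax argument removes the prior.

**Remark 4.5 (Universality).** Mixing codes with weights $1/(i(i+1))$ raises the cost of the $i$th by at most $\sqrt{2t\ln(i+1)}$. One code therefore competes with any countable list of valid rank-based bands, and it does so at every confidence level.

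## 5 SEARCH PATHS AND SPLIT WEIGHTS

For guarantees that refer only to the search path and its cells, the converse holds without the logarithmic factor and without invariance.

Let $\sigma=\sigma_t(v)$ have length $N$. Let $n_j$ count the observations among $x_{1:t}$ that lie strictly inside the cell held by $v$ after its $j$th move. Then $t=n_0>n_1>\dots>n_N=0$, and we call $(\sigma,n)$ the *profile*. For a path code $\mu$, put

$$
\gamma_\mu(\sigma,n)=\sum_{j=1}^N\big(\sqrt{n_{j-1}}-\sqrt{n_j}\big)\sqrt{\ln\frac1{\mu[\sigma_{1:j}]}} .
$$

The *guarantee* $w^*(\sigma,n)$ of a band is the supremum of its width over all data sets of length $n_0$ and all probes with search path $\sigma$ whose cell counts are at most $n_1,\ldots,n_N$.

**Theorem 5.1 (Achievable guarantees).**

1. For every path code $\mu$, the band of Theorem 4.2 satisfies
$$t\,w^*(\sigma,n)\lesssim N+\gamma_\mu(\sigma,n)+\sqrt{t\Lambda_t}.$$
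2. For every band valid at a level below $1/2$, rank-based or not, there is a path code $\mu$ such that, for all profiles,
$$N+\gamma_\mu(\sigma,n)\lesssim t\,w^*(\sigma,n)+\sqrt{t\,\mathrm{LL}(t)}.$$

**Corollary 5.2 (Kraft inequality).** Suppose a band is valid at a level below $1/2$ and its width is at most $W(t,\sigma_t(v))$. Then there is a probability measure $\mu$ on infinite strings with

$$
\ln\frac1{\mu[\sigma]}\lesssim t\,W(t,\sigma)^2+\mathrm{LL}(t)\qquad\text{whenever }1\le|\sigma|\le t/2 .
$$

Some string of length $N$ has $\mu[\sigma]\le2^{-N}$. The rate $\sqrt{N/t}$ of HZR is therefore optimal among guarantees that use only the depth, once $N$ exceeds a constant multiple of $\mathrm{LL}(t)$.

**Remark 5.3 (No band is best everywhere).** Fix a data set with distinct values. The uniform code on its $t+1$ comparison sequences has $\ell_t(v,\varepsilon)\le\ln((t+1)/\varepsilon^2)$ on that data set. It attains width $O(N_t(v)/t+\sqrt{\Lambda_t/t})$ there. By Corollary 5.2, no band does this on all data sets. Choosing a band means choosing which arrival orders to compress.

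## 6 TWO FAMILIES OF STREAMS

The first application answers the question of HZR about i.i.d. data. The level $\alpha$ is fixed in this section.

**Corollary 6.1.** With the fair code and i.i.d. continuous data, $\sup_v\rho_t(v)=O(\sqrt{\ln\ln t/t})$ almost surely.

The second uses sketches that do not follow a search path. The *landmark code* gives mass $1/2$ to the zero sketch, and mass $1/(2j(j+1))$ to the sketch $a_s=0$, $g_s=\mathbf 1\{s>j,\ X_s\le X_j\}$, for each $j\ge1$.

**Corollary 6.2.** Insert arbitrary values at arbitrary positions of an i.i.d. continuous stream. Let $k_t$ of the first $t$ observations be insertions. With the landmark code, almost surely,

$$
\sup_v\rho_t(v)=O\Big(\frac{k_t}t+\sqrt{\frac{\ln t}t}\Big).
$$

The term $k_t/t$ is optimal. Indeed, $k\le t/2$ initial insertions outside the support of a uniform law can force any search path of length $k$ on all probes in the support, and Theorem 4.3 applies. On these streams the band of HZR has width at least of order $\sqrt{k/t}$.

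## 7 DISCUSSION

Up to the stated factors, designing a rank-based band for arbitrarily dependent data is the same problem as designing a lossy sequential code. The search depth is an unavoidable cost, and the rest of the width is a code length.

We do not know whether the factor $\ln(eN_t(v))$ in Theorem 4.4 can be removed. Bands that use the numerical values of the data are covered only through Theorems 4.3 and 5.1. The constants are not optimized, and the code in Theorem 4.4 comes from an existence argument. An efficient code that competes with a large class of bands would be of practical interest.

---

# APPENDIX

## A PROOF ROADMAP

Appendix B contains two preliminary lemmas and proves Theorems 4.2 and 4.3. Appendix C proves Theorem 4.4, using Theorem 4.3 and both lemmas. Appendix D proves the results of Section 5 and is independent of Appendix C. Appendix E proves the corollaries of Section 6.

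Throughout, $D_t(v)=t(\widehat F_t(v)-\bar F_t(v))$, and $\mathbb E_{s-1}$ is the conditional expectation given the past. For sketches and strings, these expectations are finite sums over the possible positions of $X_s$ among the earlier observations. They are thus jointly measurable, and the mixtures below are supermartingales by Tonelli's theorem. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

## B MISSING PROOFS §4.1 AND §4.2

**Lemma B.1.** A valid band contains $\widehat F_t(v)$ on every data set. Hence $|D_t(v)|\le t\,w_t(v)$ whenever it covers $\bar F_t(v)$.

*Proof.* A deterministic stream has $\bar F_t=\widehat F_t$, and it must be covered with positive probability. ∎

For a random variable $W\in[0,1]$, convexity gives $e^{-W}\le1-W/2$, and so

$$
\mathbb E_{s-1}\exp\big(\tfrac12\mathbb E_{s-1}W-W\big)\le1. \tag{1}
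$$

**Lemma B.2.** For any filtration to which the stream is adapted, let

$$H_t(v)=\sum_{s\le t}\mathbb P_{s-1}\big(l_s(v)<X_s<r_s(v)\big).$$

For $x>0$, with probability at least $1-e^{-x}$, we have $H_t(v)\le4N_t(v)+2x$ for all $t$ and $v$.

*Proof.* For each infinite string $\omega$, apply (1) to the indicator that the cell selected by $\omega$ is split at step $s$. Mix the resulting supermartingales over $\omega\sim\mu_0$. Restricting to $[\sigma_t(v)]$ shows that the mixture is at least $2^{-N_t(v)}\exp(H_t(v)/2-N_t(v))$. Apply Ville's inequality. ∎

**Proof of Theorem 4.2.**

*Two supermartingales.* Let $\pi$ be the equal mixture of $\mu$, the fair code and the point mass at the zero sketch. Let $a_s(\omega)$ be the value of $a_s$ on the cell selected by $\omega$ before step $s$. Put $e_s=Y_s(\omega)-a_s(\omega)-g_s\in[-2,2]$ and

$$
Z_t(\theta)=\sum_{s\le t}(g_s-\mathbb E_{s-1}g_s),\quad
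K_t(\theta,\omega)=\sum_{s\le t}\mathbb E_{s-1}e_s^2,\quad
V_t(\theta,\theta')=\sum_{s\le t}\operatorname{Var}_{s-1}(g_s-g'_s).
$$

The centerings are predictable, so $g_s-g_s'$ and $e_s'-e_s$ have the same conditional variance. For every $\omega$, therefore,

$$
V_t(\theta,\theta')\le2K_t(\theta,\omega)+2K_t(\theta',\omega). \tag{2}
$$

By (1), $\exp(K_t/8-\sum_{s\le t}e_s^2/4)$ is a supermartingale. Mix it over $\pi\otimes\mu_0$.

For $\lambda=\pm2^{-i}$ with $i\ge2$, the bound $e^x\le1+x+x^2$ for $x\le1$ shows that

$$\exp\big(\lambda(Z_t(\theta)-Z_t(\theta'))-\lambda^2V_t(\theta,\theta')\big)$$

is a supermartingale. Mix it over $\pi\otimes\pi$, and over $\lambda$ with weights $1/(2i(i-1))$.

With probability at least $1-\alpha$, both mixtures stay at most $3/\alpha$ and Lemma B.2 holds with $x=\ln(3/\alpha)$. Work on this event, fix $t$ and $v$, and write $N=N_t(v)$. We may assume $\Lambda_t\le t$, since otherwise $\rho_t\ge1$.

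*One link.* Let $y\ge\Lambda_t$ and $\varepsilon\le\sqrt t$. Call a Borel set $B$ of sketches *$(y,\varepsilon)$-good* if $\pi(B)\ge e^{-y}/3$ and $\delta_t(\cdot,v)\le\varepsilon^2$ on $B$. Write $Z(B)$ for the $\pi$-average of $Z_t$ over $B$.

For $\omega\in[\sigma_t(v)]$ we have $\sum_{s\le t}e_s^2=\delta_t(\theta,v)$. Restrict the first mixture to $B\times[\sigma_t(v)]$ and apply Jensen's inequality. The average of $K_t$ over this set is then $\lesssim\varepsilon^2+N+y$.

Now let $B$ and $B'$ both be $(y,\varepsilon)$-good. Restrict the second mixture to $B\times B'$, and use Jensen's inequality and (2). For every $i\ge2$,

$$
|Z(B)-Z(B')|\lesssim2^{-i}(\varepsilon^2+N+y)+2^i(y+\ln i).
$$

Take the least $i\ge2$ with $4^iy\ge\varepsilon^2+N+y$. Then $i\le\log_2(4t)$, so $\ln i\le y$ and

$$
|Z(B)-Z(B')|\lesssim\varepsilon\sqrt y+\sqrt{Ny}+y. \tag{3}
$$

*The chain.* Put $y_q=4^q\Lambda_t$, and let $Q\ge0$ be least with $y_Q\ge N$. For $0\le q<Q$, define

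$$
\varepsilon_q=\sqrt t\wedge\inf\{\varepsilon\ge0:\ell_t(v,\varepsilon)\le y_q\},\qquad B_q=\{\theta:\delta_t(\theta,v)\le\varepsilon_q^2\}.
$$

The set $B_q$ is $(y_q,\varepsilon_q)$-good. If $\varepsilon_q<\sqrt t$, this follows from continuity of $\mu$ from above. Otherwise $B_q$ contains the zero sketch.

Let $B_{-1}$ consist of the zero sketch, with $\varepsilon_{-1}=\sqrt t$. Let $B_Q$ consist of the path sketches of all $\omega\in[\sigma_t(v)]$. For $0\le q\le Q$, both $B_{q-1}$ and $B_q$ are $(y_q,\varepsilon_{q-1})$-good. Summing (3), with $Z(B_{-1})=0$ and $y_Q\le4N+\Lambda_t$, gives

$$
|Z(B_Q)|\lesssim\sqrt{t\Lambda_t}+N+\sum_{0\le q<Q}\varepsilon_q\sqrt{y_q}.
$$

If $0\le q<Q$ and $\varepsilon<\varepsilon_q$, then $\ell_t(v,\varepsilon)\wedge N>y_q$. The last sum equals $\int_0^{\sqrt t}\sum_{q}\sqrt{y_q}\,\mathbf 1\{\varepsilon<\varepsilon_q\}\,d\varepsilon$, so it is at most $2\Gamma_t(v)$.

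*Conclusion.* Let $\omega\in[\sigma_t(v)]$ and $s\le t$. The realized values of $Y_s(\omega)$ and $\mathbf 1\{X_s\le v\}$ agree. As functions of $X_s$, they differ only on $(l_s(v),r_s(v))$. Hence $|D_t(v)-Z(B_Q)|\le H_t(v)\lesssim N+\Lambda_t$. ∎

**Proof of Theorem 4.3.** Fix $M\ge2$. We generate a stream with the order type of $x_{1:t}$. We maintain an open *window*, initially $(0,1)$, inside the gap that corresponds to $v$.

- If $x_s$ does not split the cell of $v$, emit deterministically a value in the corresponding position.
- At a move $\mathsf L$, emit the midpoint of the window and keep its left half.
- At a move $\mathsf R$, take equally spaced interior points $p_1<\dots<p_M$ of the window, and let $p_{M+1}$ be its right end. Draw $I$ uniformly from $\{1,\ldots,M\}$, emit $p_I$, and keep $(p_I,p_{I+1})$.

Let $V$ be the midpoint of the last window. Then $(X_{1:t},V)$ always has the order type of $(x_{1:t},v)$.

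Deterministic steps contribute zero to $D_t(V)$, and each move $\mathsf R$ contributes an independent copy of $1-I/M$. By symmetry,

$$D_t(V)\ge N^{\mathsf R}_t(v)\,\frac{M-1}{2M}$$

with probability at least $1/2$. This event intersects the coverage event, on which $L_t(V)\le\widehat F_t(V)-D_t(V)/t$. Let $M\to\infty$. The bound on $U_t$ follows by exchanging left and right. ∎

## C MISSING PROOFS §4.3

Fix a band as in Theorem 4.4. An *instance* is the order type of some $(x_{1:t},v)$ with $v\notin\{x_1,\ldots,x_t\}$. We represent it by real numbers as follows. Start with $x_1=0$ and copy ties. Place each new value at the midpoint of its gap, or one unit beyond the current extreme. Place the probe last, by the same rule. Then $x_{1:s}$ is determined by its order type.

Fix an integer $T\ge1$ and a number $G\ge\sqrt T$. Let $S$ be the finite set of instances with $t\le T$ and $t\,w_t(v)\le G$. By Theorem 4.3, their depths are at most $2G$. We extend their streams to length $T$ by repeating $x_1$.

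Consider a random element of $S$ on a finite probability space, with stream $X_{1:T}$, original length $\tau$ and probe $V$. Let $\mathcal G=(\mathcal G_s)_{0\le s\le T}$ be any filtration to which the stream is adapted. Write $F^{\mathcal G}_s$ for the conditional CDF of $X_s$ given $\mathcal G_{s-1}$, and put

$$
D^{\mathcal G}=\sum_{s\le\tau}\big(\mathbf 1\{X_s\le V\}-F^{\mathcal G}_s(V)\big).
$$

**Lemma C.1.** For every such random instance and filtration, $\mathbb E|D^{\mathcal G}|\le3G$.

*Proof.* *Coverage under side information.* We can generate the stream and the atoms of $\mathcal G$ in turn. Draw $X_s$ from $F^{\mathcal G}_s$, and select each atom of $\mathcal G_0,\mathcal G_1,\ldots$ from its conditional law using an independent uniform seed. Given all the seeds, the atom of $\mathcal G_{s-1}$ is a function of $X_{1:s-1}$, and $F^{\mathcal G}_s$ is the conditional CDF given the past observations. Validity applies for every value of the seeds. It is uniform over times and probes, so Lemma B.1 gives

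$$
\mathbb P(|D^{\mathcal G}|\le G)>1/2. \tag{4}
$$

*Tails.* Suppose that $A=\{|D^{\mathcal G}|>G+u\}$ has probability $p>0$. Let $\mathbb P'=\mathbb P(\cdot\mid A)$, and define $F'_s$ and $D'$ from $\mathbb P'$ and $\mathcal G$. Inequality (4) also holds under $\mathbb P'$. Hence $|D^{\mathcal G}-D'|>u$ with $\mathbb P'$-probability above $1/2$.

By Pinsker's inequality, Cauchy–Schwarz and the chain rule for relative entropy,

$$
\frac u2\le\mathbb E'\sum_{s\le T}\|F'_s-F^{\mathcal G}_s\|_\infty\le\sqrt{\frac T2\,\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)}=\sqrt{\frac T2\ln\frac1p}.
$$

Thus $p\le e^{-u^2/(2T)}$. Integrating over $u>0$ gives $\mathbb E|D^{\mathcal G}|\le G+2\sqrt T\le3G$. ∎

**Proposition C.2.** For every $\varepsilon\in(0,\sqrt T]$ there is a code with $\varepsilon\sqrt{\ell_t(v,\varepsilon)}\le140\,G$ on all instances in $S$.

*Proof.* Assume that $S$ is nonempty. If $\varepsilon^2<2240\,G$, the fair code suffices, because its code length is at most $2G$. Otherwise put $\beta=140\,G/\varepsilon^2\le1/16$. Write $\delta(\theta,i)$ for the distortion on instance $i$, and let

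$$
\Phi_i(\mu)=-\ln\int e^{-\beta^2\delta(\theta,i)}\,d\mu(\theta).
$$

Fix a law $\nu$ on $S$, and let $I\sim\nu$ be the random instance. We first find a code with $\mathbb E\,\Phi_I(\mu)<70\beta G$.

*Auxiliary variables.* Let $\mathcal H_0$ be trivial. For $s=1,\ldots,T$, do the following.

1. Draw $X'_s$ from $F^{\mathcal H}_s$, conditionally independently of $I$ given $\mathcal H_{s-1}$. Let $\mathcal K_s$ be generated by $\mathcal H_{s-1}$, $X_s$ and $X'_s$.
2. Put $d_s=\mathbf 1\{s\le\tau\}\big(\mathbf 1\{X_s\le V\}-\mathbf 1\{X'_s\le V\}\big)$ and $g_s=\mathbb E[d_s\mid\mathcal K_s]\in[-1,1]$.
3. Draw a bit $\eta_s$ with $\mathbb P(\eta_s=1\mid I,\mathcal K_s)=\frac14+\beta(d_s-g_s)\in[\frac18,\frac38]$. Let $\mathcal H_s$ be generated by $\mathcal K_s$ and $\eta_s$.

Put $b=\mathbb E\sum_s(d_s-g_s)^2$. By the first step, $\mathbb E\sum_sd_s=\mathbb ED^{\mathcal H}$.

*A second filtration.* Let $A_s=(X_s,X'_s)$ if $\eta_s=0$, and $A_s=(X'_s,X_s)$ if $\eta_s=1$. Let $\mathcal G_{s-1}$ be generated by $\mathcal H_{s-1}$ and $A_s$, and let $\mathcal G_T=\mathcal H_T$. Since $\mathcal G_{s-1}\subseteq\mathcal H_s\subseteq\mathcal G_s$, this is a filtration to which the stream is adapted.

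We have $\mathbb P(\eta_s=1\mid\mathcal K_s)=1/4$, and $X_s,X'_s$ are i.i.d. given $\mathcal H_{s-1}$. Hence $\eta_s$ is independent of $\mathcal G_{s-1}$. Given $\mathcal G_{s-1}$, the observation $X_s$ is thus the first entry of $A_s$ with probability $3/4$ and the second with probability $1/4$.

The $s$th term of $D^{\mathcal G}$ is therefore $d_s/4$ if $\eta_s=0$, and $3d_s/4$ if $\eta_s=1$. Since $\mathbb E[d_s(d_s-g_s)]=\mathbb E(d_s-g_s)^2$,

$$
\mathbb ED^{\mathcal G}=\mathbb E\sum_sd_s\Big(\frac14+\frac{\eta_s}2\Big)=\frac38\,\mathbb ED^{\mathcal H}+\frac{\beta b}2 .
$$

Lemma C.1 applies to both filtrations and gives

$$
\beta b\le9G. \tag{5}
$$

*The code.* Both $F^{\mathcal H}_s$ and $g_s$ are fixed functions of the observations and auxiliary variables on which they are conditioned. Extend them arbitrarily to arguments of probability zero.

Generate a random sketch by going down the tree of order types of length at most $T$. At each $x_{1:s-1}$, draw $X'_s$ from $F^{\mathcal H}_s$, evaluated at the auxiliary variables already drawn along that branch, and set $a_s(v)=\mathbf 1\{X'_s\le l_s(v)\}$. At each child $x_{1:s}$, evaluate $g_s$ and draw $\eta_s$ independently from $\mathrm{Bernoulli}(1/4)$. Set $a_s=g_s=0$ for $s>T$. Let $\mu$ be the law of this sketch.

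For $i$ in the support of $\nu$, let $Q_i$ be the law of $(X'_s,\eta_s)_{s\le T}$ given $I=i$. Let $Q_i^0$ be their law along the stream of $i$ in the construction of $\mu$. The two laws differ only in the conditional probabilities of the bits. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$
\mathbb E\,\mathrm{KL}(Q_I\,\|\,Q_I^0)\le\tfrac{16}3\beta^2b .
$$

On a fixed instance the distortion is a function of the auxiliary variables. Its error at step $s\le\tau$ is

$$d_s-g_s+\mathbf 1\{l_s(V)<X'_s\le V\}.$$

The expected sum of these indicators is at most $\mathbb EH_\tau(V)$, computed in the filtration $\mathcal H$. By Lemma B.2, this is at most $8G+2\le10G$. Thus $\mathbb E\,\mathbb E_{Q_I}\delta\le2b+20G$.

Jensen's inequality gives $\Phi_i(\mu)\le\beta^2\,\mathbb E_{Q_i}\delta+\mathrm{KL}(Q_i\,\|\,Q^0_i)$. With (5),

$$
\mathbb E\,\Phi_I(\mu)\le\tfrac{22}3\beta^2b+20\beta^2G\le68\,\beta G .
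$$

*Removing the prior.* Each $\Phi_i$ is finite and convex in $\mu$. The set of vectors in $\mathbb R^S$ that dominate $(\Phi_i(\mu))_{i\in S}$ for some code $\mu$ is therefore convex. Suppose it were disjoint from $(-\infty,70\beta G]^S$. A separating hyperplane would then give a law $\nu$ with $\mathbb E\,\Phi_I(\mu)\ge70\beta G$ for all $\mu$, a contradiction.

So one code has $\Phi_i(\mu)\le x:=70\beta G$ for all $i\in S$. Here $\beta^2\varepsilon^2=2x$ and $x=9800\,G^2/\varepsilon^2\ge1$. It follows that

$$
\mu\{\theta:\delta(\theta,i)\le\varepsilon^2\}\ge e^{-x}-e^{-2x}\ge e^{-2x},
$$

and $2x=(140\,G/\varepsilon)^2$. ∎

**Proof of Theorem 4.4.** For integers $j,m,k\ge0$, take the code of Proposition C.2 with $T=4^j$, $G=2^{j+m}$ and $\varepsilon=2^{j-k}$. Mix these codes with weights $2^{-m-k-2}/((j+1)(j+2))$.

Fix an instance of depth $N$. Choose $j$ least with $t\le4^j$, and then $m$ least with $t\,w_t(v)\le G=2^{j+m}$. Then

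$$\sqrt t\le G\le2\big(t\,w_t(v)+\sqrt t\big),\qquad N\le2G,\qquad j+2\le\log_2(4t).$$

For $2^{j-k}\le\varepsilon<2^{j-k+1}$, the mixture satisfies

$$
\sqrt{\ell_t(v,\varepsilon)\wedge N}\le\min\Big\{\frac{280\,G}\varepsilon,\sqrt N\Big\}+\sqrt{m+k+2+2\ln(j+2)} .
$$

Integrate over $(0,\sqrt t]$. Since $G\ge\sqrt t$, the first term contributes at most $280\,G\ln(eN)$. The second contributes $\lesssim G+\sqrt{t\,\mathrm{LL}(t)}$. ∎

## D MISSING PROOFS §5

**Proof of Theorem 5.1, part 1.** If $\omega\in[\sigma_{1:j}]$, its path sketch errs only on observations strictly inside the $j$th cell of $v$. So $\ell_t(v,\varepsilon)\le\ln(1/\mu[\sigma_{1:j}])$ for $\varepsilon\ge\sqrt{n_j}$. Hence $\Gamma_t(v)\le\gamma_\mu(\sigma,n)$. ∎

For part 2, fix the band and integers $p,m\ge0$, and put $G=2^{p+m}$. Let $S$ be the finite set of profiles with $4^p\le t<4^{p+1}$ and $t\,w^*(\sigma,n)\le G$. By the last statement of Theorem 4.3 and Lemma B.1, their depths are at most $\bar N:=4G$.

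The *scales* are the integers $k$ with $\bar N\le4^k\le4^{p-2}$. For now, assume that $S$ is nonempty and that there is at least one scale.

For $i\in S$, let $c_k(i)$ be the shortest prefix of its search path whose count is below $4^{k+2}$. For $A\subseteq S$, let $A[k,c]$ be the set of $i\in A$ such that $c$ is a prefix of $c_k(i)$. For nonempty $A$, set $\Psi_k(A)=0$ below the smallest scale, and recursively

$$
\Psi_k(A)=\max\Big\{2^k\sqrt{\log_2M}+\min_{r\le M}\Psi_{k-1}\big(A[k,c^r]\big)\Big\}. \tag{6}
$$

The maximum is over $M\ge1$ and strings $c^1,\ldots,c^M$ that are pairwise incomparable in the prefix order and have $A[k,c^r]\neq\emptyset$. By induction, $\Psi_k$ is monotone under inclusion. Taking the empty string shows that $\Psi_k\ge\Psi_{k-1}$. Put $\Psi=\Psi_{p-2}(S)$.

**Lemma D.1.** There is a path code $\mu_{p,m}$ such that, for all $i\in S$,

$$
\sum_k2^k\sqrt{\ln\big(1/\mu_{p,m}[c_k(i)]\big)}\le3(\Psi+2^p).
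$$

*Proof.* Fix $A$ and $k$. For an integer $h\ge1$, call $c$ *$h$-rich* if $A[k,c]$ is nonempty and

$$\Psi_{k-1}(A[k,c])>\Psi_k(A)-h2^k.$$

The maximal $h$-rich strings are pairwise incomparable. By (6), there are fewer than $2^{h^2}$ of them.

Label each $i\in A$ by the least $h$ for which $c_k(i)$ is $h$-rich, together with a maximal $h$-rich extension $e$ of $c_k(i)$. Let $A'$ be the class with label $(h,e)$. Its strings $c_k(i)$ are all prefixes of $e$, so $A'\subseteq A[k,c]$ for the shortest of them, $c$. If $h\ge2$, then $c$ is not $(h-1)$-rich, and therefore

$$
\Psi_{k-1}(A')\le\Psi_k(A)-(h-1)2^k .
$$

For $h=1$ this holds by monotonicity.

Partition $S$ in this way at the largest scale, then partition each class at the next scale, and so on. Each $i$ receives labels $(h_k,e_k)$ with $\sum_k(h_k-1)2^k\le\Psi$.

For each class at each scale $k$, put mass $\prod_{k'\ge k}2^{-3h_{k'}^2}$ on one string in $[e_k]$. Since $\sum_{h\ge1}2^{h^2-3h^2}<1/2$, the total mass is at most one. Assign the remainder arbitrarily. Then

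$$\sqrt{\ln(1/\mu_{p,m}[c_k(i)])}\le\tfrac32\sum_{k'\ge k}h_{k'}.$$

The sum in the lemma is thus at most $3\sum_kh_k2^k\le3(\Psi+2^p)$. ∎

**Lemma D.2.** $\Psi\le51\,G$.

*Proof.* Associate with each string $c$ the open dyadic interval $J(c)\subseteq(0,1)$ reached by taking left and right halves. To *open* $c$ is to emit the midpoints of the intervals of its proper prefixes, shortest first, skipping those already emitted. We construct a stream in stages, one for each scale in decreasing order, starting with $A=S$.

*Stage $k$.* Take strings $c^1,\ldots,c^M$ that attain (6), and put $q=\lfloor\log_{16}M\rfloor\le\bar N/4$. Retain $16^q$ of them as *candidates*. We play $q$ rounds, each of which keeps one sixteenth of the candidates. If $q\ge1$, put $\Delta=\lceil2\bar N/q\rceil$ and $b=\lfloor4^k/q\rfloor$. We maintain a common prefix $u$ of the candidates, initially empty.

Suppose that $16\kappa$ candidates remain, numbered from left to right. Group them by their truncations to length $|u|+\Delta$, a shorter string being its own truncation. The groups consist of consecutive candidates, and distinct truncations are incomparable.

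- *Descent.* If a group has more than $\kappa$ members, keep $\kappa$ of them and replace $u$ by their truncation. This lengthens $u$ by $\Delta$, so it happens at most $\bar N/\Delta\le q/2$ times.
- *Test.* Otherwise, let $c'$ and $c''$ be the truncations of candidates $8\kappa$ and $16\kappa$, and open both. Then, $b$ times, fix an unused irrational in each of $J(c')$ and $J(c'')$, and emit one of the two by a fair coin. Let $\xi$ be the number emitted in $J(c')$, minus $b/2$. If $\xi>0$, keep candidates $10\kappa+1,\ldots,11\kappa$, which lie between $J(c')$ and $J(c'')$. Otherwise keep candidates $1,\ldots,\kappa$, which lie to the left of both.

A test contributes $\xi^+$ to the deviation at every probe in the interval of a kept candidate. When one candidate $c$ remains, replace $A$ by $A[k,c]$. All strings opened in the stage are incomparable with $c$, so the stage emits nothing in $J(c)$.

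After the last stage, choose $i=(\sigma,n)\in A$, open $\sigma$, and let $v$ be the midpoint of $J(\sigma)$. Pad the stream deterministically to length $t=n_0$ with points in the half of $(0,1)$ that does not contain $v$.

*The profile.* Every tested string is incomparable with $\sigma$. Hence no point lies in $J(\sigma)$, and for each proper prefix of $\sigma$ the first point in its interval is the midpoint. The search path of $v$ is therefore $\sigma$.

Within a stage the prefixes $u$ are nested, and each tested string extends one of them by at most $\Delta$ symbols. Stage $k$ thus emits at most $\bar N+2\Delta q\le6\bar N$ midpoints and at most $4^k$ random points. Stage $k$, the later stages and the final opening together emit at most $(28/3+1)4^k<4^{k+2}$ points. In particular, the length before padding is below $4^p\le t$.

Fix $j\ge1$. If $n_j<4^{k+2}$, then $c_k(i)$ is a prefix of $\sigma_{1:j}$, so stage $k$ emits nothing in $J(\sigma_{1:j})$. If this holds for every scale, the interval contains only $N-j\le n_j$ points. Otherwise, let $k$ be the largest scale with $4^{k+2}\le n_j$. The interval then contains fewer than $4^{k+2}\le n_j$ points. All counts are therefore at most those of $i$, and $t\,w_t(v)\le G$.

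*The deviation.* We have $D_t(v)=\sum\xi^+$, summed over all tests. Given the past, a test has $\mathbb E\xi^2=b/4$ and $\mathbb E\xi^4\le3b^2/16$. Hölder's inequality and symmetry give $\mathbb E\xi^+\ge\sqrt b/7$.

A stage with $q\ge1$ has at least $q/2$ tests, with $b\ge4^k/(2q)$. In every stage the conditional means therefore sum to at least

$$2^k\sqrt q/20\ \ge\ 2^k\big(\sqrt{\log_2M}-2\big)/40.$$

By (6), the values $2^k\sqrt{\log_2M}$ sum to at least $\Psi$ along every realization. So all conditional means sum to at least $(\Psi-G)/40$. The conditional variances sum to at most $4^{p-2}/3\le(G/4)^2/3$.

By Chebyshev's inequality, $D_t(v)\ge(\Psi-G)/40-G/4$ with probability at least $2/3$. This event intersects the coverage event, on which $D_t(v)\le G$ by Lemma B.1. ∎

**Proof of Theorem 5.1, part 2.** Choose $\mu_{p,m}$ arbitrarily if $S$ is empty or there is no scale. Put

$$
\mu=\frac12\mu_0+\sum_{p,m\ge0}\frac{2^{-m-2}}{(p+1)(p+2)}\,\mu_{p,m}.
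$$

Fix a profile $i$ with finite $w^*$, and let $4^p\le t<4^{p+1}$. Choose $m$ least with $t\,w^*\le G=2^{p+m}$, so that $G\le2t\,w^*+\sqrt t$.

Let $j(\varepsilon)$ be the first index with $n_j<\varepsilon^2$. Then

$$
\gamma_\mu(\sigma,n)=\int_0^{\sqrt t}\sqrt{\ln\big(1/\mu[\sigma_{1:j(\varepsilon)}]\big)}\,d\varepsilon .
$$

The fair component bounds the integrand by $\sqrt{2\bar N}$, so the range $\varepsilon<8\sqrt{\bar N}$ contributes $\lesssim G$. Any other $\varepsilon\le\sqrt t$ lies in $[2^{k+2},2^{k+3})$ for a scale $k$, and then $\sigma_{1:j(\varepsilon)}$ is a prefix of $c_k(i)$. Lemmas D.1 and D.2 give

$$
\gamma_\mu(\sigma,n)\lesssim G+2^p\sqrt{m+2+2\ln(p+2)}\lesssim G+\sqrt{t\,\mathrm{LL}(t)}.
$$

Finally, $N\le4G$. ∎

**Proof of Corollary 5.2.** Apply part 2 to the profile with $n_j=t-j$ for $j<N$ and $n_N=0$. The last term of $\gamma_\mu$ is at least $\sqrt{(t/2)\ln(1/\mu[\sigma])}$. ∎

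## E MISSING PROOFS §6

For i.i.d. continuous data, $\sup_vN_t(v)=O(\ln t)$ almost surely (Pittel, 1984; Devroye, 1986).

**Proof of Corollary 6.1.** We may take the data uniform on $(0,1)$. For the fair code, summation by parts gives

$$\Gamma_t(v)\le\gamma_{\mu_0}(\sigma,n)\le\sum_{j<N}\sqrt{n_j}.$$

Let $\lambda_j$ be the largest length, within $(0,1)$, of a cell of depth $j$ in the infinite search tree. Each cell is split uniformly, so the squared lengths at depth $j$ have expected sum $(2/3)^j$. Hence $\mathbb E\sqrt{\lambda_j}\le(2/3)^{j/4}$, and $\sum_j\sqrt{\lambda_j}<\infty$ almost surely.

The inequality $\mathbb P(\|\widehat F_t-F\|_\infty>x)\le2e^{-2tx^2}$ (Massart, 1990) and the Borel–Cantelli lemma give $n_j\le t\lambda_j+O(\sqrt{t\ln t})$, uniformly over cells. There are $O(\ln t)$ terms in the sum, so $\sup_v\Gamma_t(v)=O(\sqrt t)$ almost surely. ∎

**Proof of Corollary 6.2.** Write $k=k_t$, and call the original observations *clean*. A clean observation that splits the cell of $v$ also does so when the insertions are removed. Hence $N_t(v)\le k+O(\ln t)$.

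Put $n=\lceil\sqrt{t\ln t}\rceil$. If $n+k>t$, the claim follows from $\Gamma_t(v)\le t$, so assume otherwise. Among the first $t$ clean values, the ranks of the first $n$ form a uniform subset. It misses some block of $3n$ consecutive ranks with probability at most $t(1-n/t)^{3n}\le t^{-2}$. Almost surely, this happens for only finitely many $t$.

For all other $t$, let $X_j$ be the largest of the first $n$ clean values that is at most $v$. Then $j\le n+k$. The $j$th landmark sketch errs only when $s\le j$ or $X_s\in(X_j,v]$, so its distortion is at most $4n+2k$. If there is no such value, the zero sketch satisfies the same bound.

Thus $\ell_t(v,\varepsilon)\lesssim\ln t$ for $\varepsilon^2\ge4n+2k$, and

$$
\Gamma_t(v)\lesssim\sqrt{t\ln t}+\sqrt{(n+k)N_t(v)}=O\big(k+\sqrt{t\ln t}\big).\qquad∎
$$
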